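# How Many Weakly Dependent Data Can a Generator Produce? A Phase Transition at Log-coefficient One for Small Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The use of generated data in *few-shot hypothesis adaptation* (FHA) has been justified by a theorem that requires many points with the target marginal and a *log-coefficient* below $1/2$. We study how many such points any generator can make from $n$ real target data. In our model, the target reweights $k$ equally likely source cells by factors in $[1-r,1+r]$, where $r\le 1/2$, and each point also carries an independent fair bit. If the generated marginals may err by at most a $1/k$ fraction of the allowed shift, then for each fixed log-coefficient $\alpha\in(0,1)$ and $n\ge22k/\alpha$, the largest possible output has $n+\Theta(n/k)$ points. For every $\alpha>1$, in contrast, the output can be arbitrarily long, provided that the shift is small, the error tolerance is positive, and $n$ exceeds a bound nearly linear in $k$. For a fixed shift and a fixed positive tolerance, the critical coefficient for unbounded output is $\Theta(\log(2+k/n))$. For two cells we also find exact limiting constants.

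## 1 Introduction

In FHA, a learner has a source classifier and a few labeled target data, and must build a target classifier. One approach trains a generator on these resources and treats its output as unlabeled target data (Chi et al., 2021). Dong et al. (2023) observed that the generated points depend strongly on each other. Their Theorem 1 gives a semi-supervised guarantee for dependent unlabeled data under two conditions: every point has the target marginal, and the log-coefficient of the sample is below $1/2$. This motivates their method DEG-Net, which penalizes dependency during generation.

However, the two conditions compete. To follow an unknown target, the generated points must respond to the same few training data, and this shared response makes them dependent. The reach of the theorem therefore depends on a question that it leaves open: *how many points can a generator produce while meeting both conditions?*

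In this paper, we answer the question for targets that reweight $k$ source cells. We allow arbitrary generators, with no limit on computation. Under the conditions of Dong et al., the output has at most $n\min\{2,1+60/k\}$ points (Theorem 1). Replacing $1/2$ by another constant below one changes only the constants. A simple generator shows that $n/k$ is the right order for the gain (Theorem 3).

Above one, the answer changes completely. For shifts of size $r$, positive tolerance and sufficiently large $n$, we construct a generator with unbounded output and log-coefficient $1+O(\sqrt r)$, uniformly in $k$ (Theorem 4). It stores the trained model in the generated sample itself, using one fair bit per point that is unrelated to the shift. A positive tolerance and a bound on the shift are both necessary (Theorem 2). The same construction gives the order of the critical coefficient when there are fewer target data than cells. Finally, we compute exact constants for two cells (Theorem 5).

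## 2 Preliminary and Related Works

**Dependency Measure.** Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

**Definition 1** (Dagan et al., 2019). Let $P$ be a positive distribution on $\mathcal X^m$, with $\mathcal X$ finite. For $i\ne j$, the *log-influence* is

$$I_{ij}=\frac14\max\log\frac{P(x_i,x_j,x_{-ij})\,P(x_i',x_j',x_{-ij})}{P(x_i',x_j,x_{-ij})\,P(x_i,x_j',x_{-ij})},$$

where the maximum is over all arguments. The *log-coefficient* is $\alpha_{\log}(P)=\max_i\sum_{j\ne i}I_{ij}$.

The matrix $I$ is symmetric. For a sample made of independent groups, the log-coefficient is the maximum over the groups.

**Problem Setting.** Let $k\ge2$ and $\mathcal X=[k]\times\{-1,1\}$. A point $x=(y,z)$ consists of a *cell* $y$, such as a class or a style, and a *bit* $z$, which stands for variation unaffected by the shift. Under $\mu_p$, the cell has law $p$ and the bit is fair and independent of it. The source has uniform cells. For $0<r\le1/2$, the target is $\mu_p$ for an unknown probability vector in

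$$\mathcal P_r=\{p:\ |kp_a-1|\le r\text{ for all }a\in[k]\}.$$

The source classifier and the labeling function are fixed, so they give no further information about $p$.

A *generator* is any Markov kernel from $\mathcal X^n$ to $\mathcal X^m$. We write $P_p$ for its output law on the input $\mu_p^{\otimes n}$. This law includes the randomness of the training data. Conditioning on those data would rule out exact target marginals, since every training set can occur under every target.

**Problem 1** (Weakly dependent generation). Let $0\le\beta<1$. A generator is *$(\alpha,\beta)$-valid* if, for every $p\in\mathcal P_r$,

1. each output point has a law $\mu_{p'}$ with $\max_a|p'_a-p_a|\le\beta r/k$, and
2. $P_p$ is positive and $\alpha_{\log}(P_p)\le\alpha$.

Find the supremum $M(n,\alpha)$ of the output lengths of valid generators, and the *critical coefficient* $\alpha_c(n)=\inf\{\alpha:M(n,\alpha)=\infty\}$.

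Both quantities also depend on $k,r,\beta$. The tolerance $\beta=0$ is the condition of Dong et al., while $\beta=1$ could be met by ignoring the target data. Returning the input shows that $M\ge n$.

**Learning from Dependent Data.** Dagan et al. (2019) proved uniform convergence for $\alpha_{\log}<1/2$ and showed that $\alpha_{\log}$ dominates Dobrushin's coefficient. Chen et al. (2026) obtained optimal rates for VC classes under every Dobrushin coefficient below one, and a sharp variance bound for counts. These works take the dependent sample as given. For $\beta=0$ and $\alpha<1$, the Poincaré inequality of Wu (2006) and the Cramér–Rao inequality would already give $M\le n/(1-\alpha)$. We reduce the resulting gain by a factor of order $k$.

**Sample Amplification.** Axelrod et al. (2020; 2024) ask for an enlarged sample that is close in total variation to an i.i.d. sample. On $k$ symbols, the optimal gain is of order $n/\sqrt k$. Problem 1 imposes a different requirement, which to our knowledge has not been studied. Our first generator uses their idea of duplicating and shuffling.

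**Spin Systems.** Our upper bounds on $M$ use the coupling of Dobrushin (1970) and the $\tanh$ drift familiar from mean-field Glauber dynamics (Levin et al., 2010). Our second generator borrows two ideas: storing codewords as energy minima (Hopfield, 1982; Demircigil et al., 2017), and treating a low-temperature block as a single spin (Sly, 2010).

## 3 Theoretical Analysis Regarding the Amount of Generated Data

Put

$$\gamma=\frac{(1-\beta)^2}{1+2\beta r},\qquad \Gamma_k(\alpha)=\frac{\alpha}{1-\alpha}\min\Big\{1,\frac{8e^{4\alpha}}k\Big\},\qquad \tau=(1-\beta)\,r\,\frac{2\lfloor k/2\rfloor}{k}.$$

**Limits below One.** We call a generator *train-then-sample* if its outputs are i.i.d. given a state computed, possibly at random, from the input. A trained network fed with independent noise is an example.

**Theorem 1.** *If $\alpha<1$, every $(\alpha,\beta)$-valid generator satisfies*

$$\gamma m\le\big(1+\Gamma_k(\alpha)\big)n.$$

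*If it is train-then-sample, then also $\gamma(m-1)\le\Gamma_k(\alpha)n$.*

The proof is in Appendix A.

**Limits at and above One.** The next theorem, proved in Appendix B, gives three obstacles to unbounded output.

**Theorem 2.**

*(a) If $\alpha<\operatorname{artanh}(\tau)/\tau$, and in particular if $\alpha\le1$, then $M(n,\alpha)\le C_{\alpha,\tau}\,n$, where $C_{\alpha,\tau}$ depends only on $\alpha$ and $\tau$.*

*(b) We have $\alpha_c(n)\ge\frac14\log\frac{\gamma k}{2n}$.*

*(c) If $\beta=0$, then $M(n,\alpha)\le n\log k/\log(1+e^{-4\alpha})$ for every finite $\alpha$.*

**Consequences for FHA.** Suppose that a generator meets the two conditions of Dong et al. for all targets in $\mathcal P_r$, however small $r$ is. Theorem 1 with $\beta=0$ and $\alpha=1/2$ gives

$$m\le n\min\{2,\,1+60/k\}.$$

Their guarantee calls for on the order of $d/\epsilon^2$ unlabeled points, where $d$ is the VC dimension of the compatibility class and $\epsilon$ is the error. To supply them, the generator needs at least half as many real target points. If $k>60n$, it cannot add a single point. A train-then-sample generator can output only $1+60n/k$ points *in total*. These bounds limit what the guarantee can certify; they do not dispute the empirical results of DEG-Net.

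## 4 Generators for the Weakly Dependent Generation Problem

In this section, we give one generator for each side of the transition.

### 4.1 Generation by Duplication

Split the input into groups of $L=\lceil21k/\alpha\rceil$ points, and return any leftover points unchanged. In each group, append a copy of a uniformly chosen member, shuffle the $L+1$ points uniformly, and redraw all their bits.

**Theorem 3.** *For $0<\alpha\le1$, this generator is $(\alpha,0)$-valid. Hence $M(n,\alpha)\ge n+\lfloor\alpha n/(22k)\rfloor$.*

The proof is in Appendix C. If $\beta\le1/k$, then $1/\gamma=1+O(1/k)$. For fixed $\alpha\in(0,1)$ and $n\ge22k/\alpha$, Theorems 1 and 3 then give

$$M(n,\alpha)=n+\Theta(n/k).$$

### 4.2 Generation with Memory

The second generator uses the input to select one of $N\ge2$ models. A memory module writes the index of that model into the bits. An emission module then draws the cells *from the bits alone*. Because the index is stored redundantly, each bit has little influence on any cell.

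Model $s$ is the endpoint $q_{s,1}$ of a path $(q_{s,t})_{0\le t\le1}$ of positive probability vectors on $[k]$, with $q_{s,0}$ uniform. We call the paths *$\ell$-smooth* if each function $t\mapsto\log q_{s,t}(a)$ is $C^2$, with first and second derivatives at most $\ell$ in absolute value. Given $\ell>0$ and $\zeta\in(0,1)$, put

$$\eta=\min\{1,\sqrt\ell\},\quad B=\lceil16\log N\rceil,\quad L=\lfloor m/B\rfloor,\quad\Lambda=B\log4+\log(1/\zeta).$$

Fix three $C^2$ cutoff functions:

- an odd $\phi:\mathbb R\to[-1,1]$ with $\phi=1$ on $[1,\infty)$;
- an even $\psi_1:[-1,1]\to[0,1]$ with $\psi_1=0$ on $[0,0.8]$ and $\psi_1=1$ on $[0.9,1]$;
- an even $\psi_2:[-1,1]\to[0,1]$ with $\psi_2=0$ on $[0,0.9]$ and $\psi_2(1)=1$.

**Memory Module.** The Curie–Weiss law $\mathrm{CW}(L,J)$ on $\{-1,1\}^L$ is proportional to $\exp(JL\bar z^2/2)$, where $\bar z$ is the average of the coordinates. Its log-influences equal $J/L$. Let $Q$ be the law of $m$ bits consisting of $B$ independent $\mathrm{CW}(L,1+\eta)$ blocks and $m-BL$ independent fair bits.

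Choose codewords $c_1,\dots,c_N\in\{-1,1\}^B$ with $|\langle c_s,c_{s'}\rangle|\le B/2$ for $s\ne s'$. They exist because random words fail with probability at most $N(N-1)e^{-B/8}<1$. With $\bar z_g$ denoting the average of block $g$, define

$$o_s(z)=\frac1B\sum_{g=1}^Bc_{s,g}\,\phi\Big(\frac{2\bar z_g}{\sqrt\eta}\Big),\qquad V_s=\Lambda\psi_2(o_s),\qquad R_s(z)\propto Q(z)e^{V_s(z)}.$$

**Emission Module.** On the whole cube $[-1,1]^m$ and for $s\ne s'$,

$$|o_s|+|o_{s'}|\le\max_\pm\|c_s\pm c_{s'}\|_1/B\le3/2.\tag{1}$$

Thus at most one index has $|o_s(z)|\ge0.8$. Set $q_z=q_{s,\psi_1(o_s(z))}$ for that index, and let $q_z$ be uniform if there is none.

> **Algorithm 1: Generation with memory**
>
> 1. **Select** an index $s$ from the input, by one of the two rules in Appendix D.
> 2. **Draw** the bits $z\sim R_s$.
> 3. **Draw** the cells $y_1,\dots,y_m$ independently from $q_z$.
>
> **Output:** $(y_1,z_1),\dots,(y_m,z_m)$.

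**Theorem 4.** *Let $0<\beta<1$. With suitable paths and selection rules, Algorithm 1 has the following guarantees.*

*(a) If $n\ge18kr^{-2}\log\frac{4k^2}{\beta r}$, it is $(1+C\sqrt r,\beta)$-valid for every $m\ge Cr^{-3/2}\big(k+\log\frac1{\beta r}\big)^2$.*

*(b) For every $n\ge1$, it is $\big(C\log\frac{2+k/n}{\beta r},\beta\big)$-valid for all sufficiently large $m$.*

The proof is in Appendix D. For $n$ as in part (a), Theorems 2 and 4 give

$$1+\tau^2/3\le\alpha_c(n)\le1+C\sqrt r.$$

So the critical coefficient tends to one as the shift shrinks, uniformly in $k$. For fixed $r$ and $\beta>0$, they also give

$$\alpha_c(n)=\Theta\big(\log(2+k/n)\big)\qquad\text{for all }n\ge1,\ k\ge2.$$

These arbitrarily long samples contain no more information about the target than the $n$ input points. A log-coefficient slightly above one therefore does not certify that more data carry more information.

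## 5 Exact Constants for Two Cells

For two cells, the bounds in Theorems 1 and 2(a) are attained in the limit.

**Theorem 5.** *Let $k=2$ and $0<\beta<1$.*

*(a) For $0<\alpha<1$,*

$$\lim_{r\to0}\liminf_{n\to\infty}\frac{M(n,\alpha)}n=\lim_{r\to0}\limsup_{n\to\infty}\frac{M(n,\alpha)}n=\frac1{(1-\beta)^2(1-\alpha)}.$$

*(b) For every $0<r\le1/2$, we have $\lim_{n\to\infty}\alpha_c(n)=\operatorname{artanh}(\tau)/\tau$, where $\tau=(1-\beta)r$.*

The proof is in Appendix E. In particular, as first $r$ and then $\beta$ tend to zero, the coefficient $1/2$ permits exactly a doubling of the sample.

## 6 Conclusion

We studied how far generation can enlarge a sample while preserving the target marginal and weak dependency. In the cell model, a fixed log-coefficient below one allows only about $n/k$ extra points at small tolerance. Any coefficient above one allows unboundedly many, given a small enough shift, positive tolerance and enough target data. Two questions remain open for $k\ge3$: whether the gain diverges as $\alpha\uparrow1$ in the small-shift limit, and where $\alpha_c-1$ lies between the orders $r^2$ and $\sqrt r$ for large $n$.

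## Appendix A. Proof of Theorem 1

We begin with two lemmas. Let $P$ be positive with $\alpha_{\log}(P)\le\alpha$, and let $A$ be a nonempty proper subset of $\mathcal X$. Write

$$f_j(x)=P(X_j\in A\mid X_{-j}=x_{-j}),\qquad\delta_j(x,x')=\sum_{l\ne j}I_{jl}\mathbf 1[x_l\ne x_l'].$$

**Lemma 1.** *The log-odds of $f_j(x)$ and $f_j(x')$ differ by at most $4\delta_j$. Moreover,*

$$f_j\le e^{4\alpha}P(X_j\in A),\qquad|f_j(x)-f_j(x')|\le\min\{\tanh\delta_j,\ 4e^{4\alpha}P(X_j\in A)\,\delta_j\}.$$

*Proof.* Change $x_{-j}$ to $x'_{-j}$ one coordinate at a time. For all values $u,u'$ of $X_j$, Definition 1 gives

$$P(u\mid x_{-j})P(u'\mid x'_{-j})\le e^{4\delta_j}P(u\mid x'_{-j})P(u'\mid x_{-j}).$$

Summing over $u\in A$ and $u'\notin A$ bounds the log-odds. Summing over $u\in A$ and all $u'$ gives $f_j(x)\le e^{4\alpha}f_j(x')$, which we average over $x'\sim P$. Finally, the logistic function increases by at most $\tanh\delta$ over an interval of length $4\delta$, and its slope at the value $f$ is $f(1-f)\le f$. ∎

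Since $A$ is arbitrary, the two conditional laws of $X_j$ are within $\tanh\delta_j\le\delta_j$ in total variation. A *coupled update at $j$* redraws coordinate $j$ of two configurations from an optimal coupling of these laws.

**Lemma 2.** *Let $\xi_j=\mathbf 1[X_j\in A]$ satisfy $\mathbb E\xi_j\le2/k$ for all $j$. Then, for every $i$,*

$$\sum_{j\ne i}\operatorname{Cov}(\xi_i,\xi_j)\le\Gamma\operatorname{Var}(\xi_i)$$

*holds with $\Gamma=2me^{4\alpha}/k$. If $\alpha<1$, it also holds with $\Gamma=\Gamma_k(\alpha)$.*

*Proof.* Assume $m\ge2$, and let $H=\sum_{j\ne i}\xi_j$. The left side equals $\operatorname{Var}(\xi_i)\big(\mathbb E[H\mid\xi_i=1]-\mathbb E[H\mid\xi_i=0]\big)$. It therefore suffices to bound, for all $u,u'\in\mathcal X$,

$$\mathbb E[H\mid X_i=u]-\mathbb E[H\mid X_i=u']=\sum_{j\ne i}\mathbb E[f_j(X)-f_j(X')],\tag{2}$$

where $(X,X')$ is any coupling of the two conditional laws. The bound $0\le f_j\le2e^{4\alpha}/k$ proves the first claim.

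For the second, hold coordinate $i$ at $(u,u')$ and apply coupled updates at uniformly chosen other coordinates. Take a stationary law of this finite chain. Each component is an irreducible Gibbs sampler, so this law is a coupling of the required kind.

Put $d_j=\Pr(X_j\ne X_j')$ and $D=\sum_jd_j$. Stationarity gives $d_j\le\mathbb E\delta_j$ for $j\ne i$. By symmetry of $I$,

$$D-1\le\sum_{j\ne i}\mathbb E\delta_j\le\alpha D.$$

Hence $\sum_{j\ne i}\mathbb E\delta_j\le\alpha/(1-\alpha)$, and Lemma 1 bounds (2) by $\Gamma_k(\alpha)$. ∎

*Proof of Theorem 1.* Let $p(t)$ give mass $t$ to cell 1 and equal masses to the other cells. It belongs to $\mathcal P_r$ for $t\in[(1-r)/k,(1+r)/k]$. Let $A$ be the set of points in cell 1, and put $T=\sum_i\xi_i$ and $g(t)=\mathbb E_tT$.

Validity gives $|g(t)-mt|\le m\beta r/k$ at both endpoints. Since $g$ is a polynomial, the mean value theorem gives a point $t$ with $g'(t)\ge(1-\beta)m$. Fix it.

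The score $S$ of the input has mean zero and variance $n/(t(1-t))$, and $g'(t)=\mathbb E_t[TS]$. By Cauchy–Schwarz,

$$\operatorname{Var}_t(T)\ge(1-\beta)^2m^2\,t(1-t)/n.\tag{3}$$

Each $t_i=\mathbb E_t\xi_i$ satisfies $|t_i-t|\le\beta r/k\le2\beta r\min\{t,1-t\}$. Thus $t_i\le2/k$ and

$$\operatorname{Var}_t(\xi_i)\le(1+2\beta r)\,t(1-t).\tag{4}$$

Combining (3), (4) and Lemma 2 yields

$$\gamma m/n\le1+\Gamma\tag{5}$$

for either value of $\Gamma$ in that lemma. This proves the first claim.

For a train-then-sample generator, let $U$ be the conditional probability of cell 1 given the trained state. Then $\mathbb E_tU=g(t)/m$, and the argument for (3) gives $\operatorname{Var}_t(U)\ge(1-\beta)^2t(1-t)/n$. Since $\operatorname{Cov}(\xi_i,\xi_j)=\operatorname{Var}(U)$ for $i\ne j$, Lemma 2 and (4) prove the second claim. ∎

## Appendix B. Proof of Theorem 2

**Part (a).** Let $v\in\{-1,0,1\}^k$ have exactly $\lfloor k/2\rfloor$ entries of each sign. Let $P_\pm$ be the output laws for the targets $(1\pm rv)/k$, and let $F$ be the fraction of output points whose cell has $v_a=1$. Validity and the likelihood ratio of the inputs give

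$$\mathbb E_+F-\mathbb E_-F\ge\tau,\qquad P_+\le3^nP_-.\tag{6}$$

Choose $\tau_0\in(0,\tau)$ with $h:=\tau_0-\tanh(\alpha\tau_0)>0$.

Consider the Gibbs sampler of $P_-$ that updates a uniformly chosen coordinate. Two configurations at normalized Hamming distance $d$ satisfy $\sum_j\delta_j\le\alpha md$. By Lemma 1 and concavity, their expected distance after one coupled update is at most

$$\Phi(d)=d+\big(\tanh(\alpha d)-d\big)/m.$$

The map $\Phi$ is increasing and concave, so this bound can be iterated. Since $\tanh(\alpha d)/d$ is nonincreasing, $\Phi(d)\le d-h/m$ for $d\ge\tau_0$. After $T=m\lceil1/h\rceil$ steps, the expected distance is therefore at most $\tau_0$ from any starting pair. For the stationary chain $(X^u)_{u\ge0}$, it follows that

$$\mathbb E[F(X^T)\mid X^0]\le\mathbb E_-F+\tau_0.$$

Also $\Phi(d)\le(1+\alpha/m)d$. Hence, for $u\le T$, the function $x\mapsto\mathbb E[F(X^u)\mid X^0=x]$ is $K$-Lipschitz with $K=e^{\alpha\lceil1/h\rceil}$. The Doob martingale of $F(X^T)$, started from $X^0$, thus has increments at most $2K/m$ in absolute value. With $\varepsilon=(\tau-\tau_0)/2$, Azuma's inequality gives

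$$P_-(F>\mathbb E_-F+\tau_0+\varepsilon)\le e^{-cm},\qquad c=\frac{\varepsilon^2}{8K^2\lceil1/h\rceil}.$$

By (6) and $0\le F\le1$, we get $\tau\le\tau_0+\varepsilon+3^ne^{-cm}$. Thus $cm\le n\log3+\log(1/\varepsilon)$.

**Part (b).** Inequality (5) with $\Gamma=2me^{4\alpha}/k$ holds for every $\alpha$. It reads $\gamma/n\le1/m+2e^{4\alpha}/k$. If $M(n,\alpha)=\infty$, let $m\to\infty$.

**Part (c).** Along the path $p(t)$ of Appendix A, $\mathbb E_t\xi_i$ is a polynomial that equals $t$ on an interval. It therefore equals $1$ at $t=1$. So an input lying entirely in cell 1 produces an output lying entirely in cell 1. Under the uniform target, the latter event has probability at least $k^{-n}$.

Under the same target, $\mathbb Ef_j=1/k\le1/2$, so $f_j\le1/2$ somewhere. Lemma 1 gives $f_j\le(1+e^{-4\alpha})^{-1}$ everywhere. By the chain rule, $k^{-n}\le(1+e^{-4\alpha})^{-m}$. ∎

## Appendix C. Proof of Theorem 3

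It suffices to consider the cells of one group. Each has marginal $p$. Conditioning on the positions of the duplicated member and its copy shows that their joint law is

$$\frac{U(y)}{L(L+1)}\prod_{l=1}^{L+1}p_{y_l},\qquad U(y)=\sum_{l\ne l'}\frac{\mathbf 1[y_l=y_{l'}]}{p_{y_l}}.$$

This is positive because $L+1>k$. Only the factor $U$ contributes to the log-influences.

Fix $i\ne j$ and the other $L-1$ cells, whose counts we denote by $N_a$. Put $S=\sum_aN_a^2/p_a$ and $U_0=\sum_aN_a(N_a-1)/p_a$. Cauchy–Schwarz gives $S\ge(L-1)^2$. Since $1/p_a\le2k$ and $L-1\ge4k$,

$$U_0\ge S-2k(L-1)\ge S/2.$$

For $(y_i,y_j)=(a,b)$, we have $U/U_0=1+h_a+h_b+e_{ab}$, where

$$h_a=\frac{2N_a}{p_aU_0},\qquad e_{ab}=\frac{2\cdot\mathbf 1[a=b]}{p_aU_0}.$$

Here $h_a^2\le8kS/U_0^2\le16k/U_0$ and $0\le e_{ab}\le4k/U_0$. Consequently,

$$-\frac{16k}{U_0}\le-h_ah_b\le\log\frac{1+h_a+h_b+e_{ab}}{(1+h_a)(1+h_b)}\le e_{ab}\le\frac{4k}{U_0}.$$

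The denominator $(1+h_a)(1+h_b)$ cancels in the ratio of Definition 1. The logarithm of that ratio is thus at most $40k/U_0$, so $I_{ij}\le20k/(L-1)^2$. As $L\ge42$, every row sum is at most $20kL/(L-1)^2\le21k/L\le\alpha$. ∎

## Appendix D. Proof of Theorem 4

We first analyze the two modules for an arbitrary selection rule.

**Lemma 3.** *Suppose that the paths are $\ell$-smooth and $m\ge C\eta^{-3}\log^2(N/\zeta)$.*

*(i) Given $s$, each output point has a law $\mu_{p'}$ with $\max_a|p'_a-q_{s,1}(a)|\le\zeta$.*

*(ii) For every distribution of $s$, the output law is positive and has log-coefficient at most $1+C(\sqrt\ell+\ell)$.*

*Proof.* **Step 1: each block holds a sign.** Let $\bar z$ be the average of $L$ fair bits. Each of its $L+1$ possible values $u$ has probability at most $e^{-Lu^2/2}$. Therefore

$$\mathbb E\big[e^{(1+\eta)L\bar z^2/2};\ |\bar z|<\sqrt\eta/2\big]\le(L+1)e^{L\eta^2/8}.$$

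The relative entropy of a bit with mean $b$ from a fair bit is $\sum_{j\ge1}b^{2j}/(2j(2j-1))\le b^2/2+b^4/4$. The Gibbs variational inequality, applied to independent bits of mean $\sqrt\eta$, gives

$$\log\mathbb Ee^{(1+\eta)L\bar z^2/2}\ge L\Big(\frac{(1+\eta)\eta}2-\frac\eta2-\frac{\eta^2}4\Big)=\frac{L\eta^2}4.$$

Under $\mathrm{CW}(L,1+\eta)$, the event $|\bar z|<\sqrt\eta/2$ thus has probability at most $(L+1)e^{-L\eta^2/8}$. This is at most $1/2$, because the assumption on $m$ makes $L\eta^3$ as large a constant as we wish. By symmetry, each of the events $\pm\bar z\ge\sqrt\eta/2$ has probability at least $1/4$.

**Step 2: marginals.** Flipping a whole block preserves $Q$. Hence $Z=\mathbb E_Qe^{V_s}$ does not depend on $s$. By Step 1, $Q(o_s=1)\ge4^{-B}$, so $Z\ge4^{-B}e^\Lambda=1/\zeta$.

Since $V_s=0$ on $\{|o_s|\le0.9\}$, this event has $R_s$-probability at most $\zeta$. Outside it, $q_z=q_{s,1}$. Finally, the map $z\mapsto-z$ preserves both $R_s$ and $q_z$, so each bit is fair and independent of its cell. This proves (i).

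**Step 3: log-influences.** Let $s$ have law $w$. The output law is positive, and its logarithm is

$$\log Q(z)-\log Z+F(z)+\sum_{l=1}^mW_{y_l}(z),\tag{7}$$

where $F=\log\sum_sw_se^{V_s}$ and $W_a(z)=\log q_z(a)$. By (1), every point of $[-1,1]^m$ has a neighborhood on which, for a single index $s$,

$$F=\log(1-w_s+w_se^{V_s}),\qquad W_a=\log q_{s,\psi_1(o_s)}(a).$$

In particular, these functions are $C^2$ on the cube.

Write $i\sim j$ if $i$ and $j$ lie in the same block, and put $e_{ij}=1/m+\mathbf 1[i\sim j]/L$. Then $\sum_je_{ij}\le2$. Since $BL\ge m/2$, the chain rule gives, for $\psi\in\{\psi_1,\psi_2\}$,

$$|\partial_i\psi(o_s)|\le\frac C{\sqrt\eta\,m},\qquad|\partial_i\partial_j\psi(o_s)|\le\frac{Ce_{ij}}{\eta m}.$$

For every $w_s\in[0,1]$, the first two derivatives of $v\mapsto\log(1-w_s+w_se^v)$ lie in $[0,1]$. Using $\Lambda\ge1$ and $\ell$-smoothness, we obtain

$$|\partial_i\partial_jF|\le\frac{C\Lambda^2e_{ij}}{\eta m},\qquad|\partial_iW_a|\le\frac{C\ell}{\sqrt\eta\,m},\qquad|\partial_i\partial_jW_a|\le\frac{C\ell e_{ij}}{\eta m}.$$

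Now take the mixed difference of (7) in the points $x_i$ and $x_j$. For $F$, and for $W_{y_l}$ with $l\notin\{i,j\}$, it is an integral of $\partial_i\partial_j$ over a rectangle of area at most $4$. For $l=i$, it is a sum of two differences in $z_j$ alone, so it is at most $4\max_a\sup|\partial_jW_a|$. The case $l=j$ is symmetric. Hence

$$I_{ij}\le\frac{1+\eta}L\mathbf 1[i\sim j]+C\Big(\frac{\Lambda^2}{\eta m}+\frac\ell\eta\Big)e_{ij}+\frac{C\ell}{\sqrt\eta\,m}.$$

We have $\Lambda\le C\log(N/\zeta)$, so $\Lambda^2/(\eta m)\le C\eta$. Also $\eta\le\sqrt\ell$ and $\ell/\sqrt\eta\le\ell/\eta\le\sqrt\ell+\ell$. Summing over $j$ proves (ii). ∎

*Proof of Theorem 4.* Take $\zeta=\beta r/(2k)$. By Lemma 3(i), the marginal condition holds if the selection rule satisfies

$$|\mathbb Eq_{s,1}(a)-p_a|\le\beta r/(2k)\qquad\text{for all }a\text{ and all }p\in\mathcal P_r.\tag{8}$$

**Part (a).** Take as models the vertices of the polytope $\mathcal P_{3r/2}$. A vertex has at least $k-1$ coordinates at their bounds, so $N\le k2^k$. For the vertex $(1+v)/k$, use the path $(1+tv)/k$. Since $|v_a|\le3r/2\le3/4$, the first two derivatives of its logarithm are bounded by $6r$ and $36r^2$. We may thus take $\ell=18r$.

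Let $\hat p$ be the empirical law of the input cells. If $\hat p\in\mathcal P_{3r/2}$, select a random vertex with mean $\hat p$. Otherwise select any vertex. By Chernoff's bound, the second case has probability at most

$$\sum_a\Pr\big(|\hat p_a-p_a|>r/(2k)\big)\le2ke^{-nr^2/(18k)}\le\beta r/(2k).$$

Since $\mathbb E\hat p=p$, this gives (8). Lemma 3 now proves (a), because $\eta\ge\sqrt r$ and $\log(N/\zeta)\le C(k+\log\frac1{\beta r})$.

**Part (b).** Keep only $n'=\min\{n,1+\lfloor\beta rk/5\rfloor\}$ input points, and note that $n'<k$. The models are indexed by the nonempty sets of at most $n'$ cells, and we select the set $S$ of observed cells. With $u$ the uniform vector, put

$$\tilde p=\frac{\mathbf 1_S}{n'}+\Big(1-\frac{|S|}{n'}\Big)u,\qquad q_{S,1}=\Big(1-\frac\beta4\Big)\tilde p+\frac\beta4u.$$

Bonferroni's inequalities give $\Pr(a\in S)/n'=p_a-\varepsilon_a$, where $0\le\varepsilon_a\le(n'-1)p_a^2/2\le\beta r/(4k)$. Hence

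$$|\mathbb E\tilde p_a-p_a|=\Big|\frac1k\sum_b\varepsilon_b-\varepsilon_a\Big|\le\frac{\beta r}{4k}.$$

Together with $|u_a-p_a|\le r/k$, this gives (8).

It remains to choose the paths. Consider the vectors that are constant on $S$ and on its complement, and parametrize them by the log-odds $\theta$ of $S$. Let $\theta_0$ and $\theta_1$ correspond to $u$ and $q_{S,1}$. Their difference is the logarithm of the ratio of the two values of $q_{S,1}$, so

$$0\le\theta_1-\theta_0\le D:=\log\Big(1+\frac{4k}{\beta n'}\Big).$$

Let $\theta_*$ be the point of $[\theta_0,\theta_1]$ nearest to zero. We use a path that slows down there:

$$\theta(t)=\theta_*+(\theta_1-\theta_*)(2t-1)_+^3-(\theta_*-\theta_0)(1-2t)_+^3.$$

This function is $C^2$ and satisfies

$$|\theta'|\le6D,\qquad|\theta''|\le24D,\qquad(\theta')^2\le36D|\theta-\theta_*|\le36D|\theta|.$$

Up to a term independent of $t$, we have $\log q_{S,t}(a)=\theta(t)\mathbf 1_S(a)-\log(1+e^{\theta(t)})$. Its first derivative is bounded by $|\theta'|$, and its second by $|\theta''|+(\theta')^2e^{-|\theta|}\le38D$. So we may take $\ell=38D$.

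Finally, $k/n'\le\max\{k/n,5/(\beta r)\}$ gives $D\le C\log\frac{2+k/n}{\beta r}$. Lemma 3 proves (b). ∎

## Appendix E. Proof of Theorem 5

Identify the cells with $\pm1$, and let $\theta\in[-r,r]$ be the mean of the target cell. Both constructions attach fresh fair bits. The marginal condition then reads $|\mathbb E_\theta Y_i-\theta|\le\beta r$.

We use two classical facts about $Y\sim\mathrm{CW}(m,J)$ as $m\to\infty$ (Ellis, 1985).

- If $0<J<1$, then $\sqrt m\,\bar Y$ converges in law to $\mathcal N(0,1/(1-J))$.
- If $J=\operatorname{artanh}(b)/b$ with $0<b<1$, then $\bar Y$ converges in law to the uniform distribution on $\{-b,b\}$.

**Part (a).** Theorem 1 gives the upper bound. For the lower bound, fix $J\in(0,\alpha)$ and $0<\lambda<(1-\beta)^{-2}(1-J)^{-1}$. Let $m_0=\lceil\lambda n_0\rceil$.

Let $S$ be a sum of $n_0$ fair signs, and let $T$ be the sum of a $\mathrm{CW}(m_0,J)$ vector. Couple them by evaluating their quantile functions at the same uniform variable. Both laws are symmetric, so $ST\ge0$ almost surely. The two central limit theorems give pointwise convergence of the normalized quantile functions. By Fatou's lemma, $\kappa=\mathbb E[ST]/m_0$ satisfies

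$$\liminf_{n_0\to\infty}\kappa\ge(\lambda(1-J))^{-1/2}>1-\beta.$$

Fix $n_0$ with $\kappa>1-\beta$. If $\kappa>1$, mix the coupling with the independent one so that $\kappa=1$.

Given $n_0$ input cells with sum $S$, draw $T$ from its conditional law in this coupling, and output a uniform sign vector with sum $T$. At $\theta=0$, the output law is $\mathrm{CW}(m_0,J)$. The likelihood ratio of the input is $1+\theta S+O(\theta^2)$, so $\mathbb E_\theta Y_i=\kappa\theta+O(\theta^2)$.

For small $r$, the marginal condition holds because $|\kappa-1|<\beta$. The log-coefficient is at most $\alpha$ by continuity in $\theta$. Applying this generator independently to disjoint groups gives $M(n,\alpha)\ge m_0\lfloor n/n_0\rfloor$ for all $n$. Hence $\liminf_nM(n,\alpha)/n\ge\lambda$ for all small $r$. Now let $\lambda$ and $J$ approach their upper limits.

**Part (b).** Theorem 2(a) gives the lower bound. For the upper bound, let $n\ge(\beta r)^{-2}$ and $\tau'=\tau+n^{-1/2}\le r$. Fix $b\in(\tau',1)$, and put $J=\operatorname{artanh}(b)/b$ and $Q=\mathrm{CW}(m,J)$. For $|\lambda|<1$, define

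$$Q_\lambda(y)=Q(y)\big(1+\lambda\phi(2\bar y/b)\big).$$

This is a positive distribution, since $Q$ is symmetric and $\phi$ is odd. Each coordinate has mean $\lambda b_m$, where $b_m=\mathbb E_Q[\bar Y\phi(2\bar Y/b)]\to b$.

Clip the average of the input cells to $[-\tau',\tau']$, call the result $\tilde\theta$, and sample from $Q_{\tilde\theta/b_m}$. For large $m$, the parameter is at most some fixed $\lambda_0<1$ in absolute value. Since $Q_\lambda$ is affine in $\lambda$, the output law is $Q_{\mathbb E\tilde\theta/b_m}$. Its marginal error is

$$|\mathbb E\tilde\theta-\theta|\le n^{-1/2}+r-\tau'=\beta r.$$

The mixed derivatives of $\log(1+\lambda\phi(2\bar y/b))$ are $O(m^{-2})$, uniformly for $|\lambda|\le\lambda_0$. So the log-coefficient is at most $J+O(1/m)$, which gives $\alpha_c(n)\le J$. Let $b\downarrow\tau'$ and then $n\to\infty$. ∎
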